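# A Parallel and Incremental Approximation Scheme for Timing Driven Minimum Cost Layer Assignment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moving a wire to thick metal shortens its delay but consumes a scarce routing resource. Timing driven minimum cost layer assignment asks for the cheapest choice of layers that meets every required arrival time of a buffered routing tree. The problem is NP-complete. The best published approximation scheme, due to Hu, Li and Alpert, takes $O(mn^2/\epsilon)$ time for $n$ nodes and $m$ layers.

This paper gives a deterministic $(1+\epsilon)$ approximation that uses $\tilde O(mn/\epsilon^3)$ operations and runs in polylogarithmic parallel time on trees of any depth. Timing is met exactly, and the number of operations does not depend on the magnitudes of the delays or costs. The scheme also supports re-optimization when the data are integers and the topology is fixed. After preprocessing, a trial change of size $f$ is evaluated in $\tilde O(mf/\epsilon^3)$ time. In an arbitrarily long sequence of permanent changes, a change of size $f$ takes $\tilde O(mf\sqrt n/\epsilon^3)$ worst-case time. These two bounds also hide factors polylogarithmic in the numerical data.

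**Keywords:** Layer Assignment, Fully Polynomial Time Approximation Scheme, Parallel Algorithm, Incremental Optimization

## 1. INTRODUCTION

Late in physical synthesis, buffers are hard to move, while the layer of a wire can still be changed without disturbing placement. Thick metal is fast but limited, so one wants to close timing with as little of it as possible. The decision must then be revisited whenever an engineering change alters a load or a deadline.

Hu, Li and Alpert [2] proved this problem NP-complete and gave a fully polynomial time approximation scheme (FPTAS). In [1] they reduced its running time to $O(mn^2/\epsilon)$, independently of the magnitudes of the data. Their dynamic program carries $\Theta(n/\epsilon)$ cost values from the sinks to the driver, one buffer at a time. Its parallel time therefore grows with the depth of the tree, and one change can invalidate every table above it.

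Related problems have been studied elsewhere. Lorenz et al. [3] give approximation schemes for partitioning a delay bound over a multicast tree, and Orda and Sprintson [4] apply divide and conquer to that problem. With a single sink, layer assignment is a minimum cost multiple-choice knapsack problem, which has a near-linear FPTAS [5]. Parallel schemes for knapsack go back to [6]. Knapsack, however, has only one deadline, whereas a routing tree has deadlines on all its side branches. Ashvinkumar [7] recently obtained a near-linear algorithm for restricted shortest paths that relaxes both criteria by $1+\epsilon$. We know of no published scheme for layer assignment with polylogarithmic parallel time or sublinear re-optimization time on trees of arbitrary depth.

The contributions are as follows. Throughout, $0<\epsilon\le1$, and $\tilde O$ hides factors polylogarithmic in $mn/\epsilon$.

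- A deterministic FPTAS uses $\tilde O(mn/\epsilon^3)$ operations and polylogarithmic parallel time (Theorem 1). It accepts arbitrary nonnegative costs and delays and never rounds a time value.
- On one processor, this improves the bound of [1] once $n\epsilon^2$ exceeds a polylogarithmic factor. For smaller $\epsilon$, the bound of [1] is lower and the gain is in parallel time only.
- For integer data and a fixed topology, the cost of a new $(1+\epsilon)$ approximation is found in time nearly proportional to the size of a trial change. Permanent changes cost a further factor $\sqrt n$ (Theorem 2). Here $\tilde O$ also hides logarithms of the data.

The main tool is a summary of a chain of buffers that is exact in timing, approximate in cost and nearly linear in size. Several ingredients are borrowed. The rule for concatenating route segments with deadlines is familiar from vehicle routing [8]. Charging a solution to its tight deadline parallels the counting of primitive breakpoints in time-dependent shortest paths [9]. Section 6.2 adapts the random counter and exponential potential of [7].

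## 2. PRELIMINARIES

The model is that of [1]. A buffered routing tree with $n\ge2$ nodes and a set of $m$ layers are given. Cutting the tree at its buffers produces *stages*, which [1] calls subtrees under layer assignment. A stage starts at the driver or at a buffer. It ends at buffers or sinks, called its *terminals*. All wires of a stage use one layer.

On layer $l$, stage $v$ has a cost $w(v,l)\ge0$. It also has a delay $d(v,l,u)\ge0$ from the input of its driving gate to each terminal $u$. Buffers are fixed and hide their loads, so these numbers do not depend on the layers of other stages. No other property of the delay model is used.

The *stage tree* has the stages as internal nodes and the sinks as leaves. A buffer terminal is identified with the stage it drives. Each sink has a required arrival time (RAT). Given an assignment of the stages in the subtree of $v$, the RAT of $v$ is the minimum, over the sinks below $v$, of the sink's RAT minus the delay from $v$ to that sink. Times are shifted so that the signal reaches the driver at time $0$. Let $D$ be an upper bound on the sink RATs.

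**Timing Constrained Minimum Cost Layer Assignment:** Choose a layer for every stage so that the RAT of the root is nonnegative and the total cost is minimum.

The optimal cost is denoted by $W^*$.

Parallel bounds refer to a concurrent-read exclusive-write PRAM with unit-cost arithmetic. The *work* is the total number of operations, and it bounds the sequential time. We use the following standard primitives: sorting [12], prefix sums, list ranking, and subtree and root-path sums by Euler tours [11]. On $N$ items, each takes $O(\log N)$ parallel time and $O(N\log N)$ work. Under the Elmore model, subtree sums give the downstream capacitances and root-path sums give all values $d(v,l,u)$, with $\tilde O(mn)$ work.

## 3. THE ALGORITHMIC FLOW

Assume for now that costs are integers and that no assignment costs more than $C$. Section 5 removes this assumption. Put $\lambda=\lceil\log_2n\rceil$, and let $\eta$ be the largest power of two with

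$$\eta\le\frac{\epsilon}{60(\lambda+1)^2}.$$

**Trimming.** Divide the integers in $[0,C]$ into *classes*. Each integer below $1/\eta$ is a class. Each range $[2^e,2^{e+1})$ with $2^e\ge1/\eta$ is cut into $1/\eta$ equal classes. Costs in one class differ by a factor of at most $1+\eta$, and there are $K=O(\eta^{-1}\log(C+2))$ classes. To *trim* a set of solutions by a key is to keep one solution with the best key in each class.

**Lists.** A *list* for a node contains at most $K$ assignments of its subtree. Each is stored as a cost, a RAT and pointers to its parts. The list is an *$\alpha$-cover* if every assignment with nonnegative RAT is matched by an entry with no smaller RAT and at most $\alpha$ times the cost.

**Heavy paths.** Join each stage to a child with the largest subtree and call its other children *light*. This splits the stage tree into *heavy paths*, each ending at a sink [10]. A root-to-sink path enters at most $\lambda$ light children. The heavy paths can thus be processed bottom-up in $\lambda+1$ rounds, with all paths of a round treated simultaneously. A list is computed only for the top node of each path.

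**Light children.** Fix a stage $v$ and a layer $l$, and place a balanced binary tree over the light children of $v$. The leaf for child $u$ holds the list of $u$, with $d(v,l,u)$ subtracted from each RAT. An internal node combines every pair of entries from its two children, adding the costs and taking the smaller RAT, and then trims by RAT. We call this a *side tree*. Any choice of one entry per leaf is matched at its root within a cost factor $(1+\eta)^\lambda$. If $v$ has no light child, the root holds the single entry of cost $0$ and RAT $D$.

**Moves.** A *move* $x$ has a cost $w(x)$, a deadline $\theta(x)$ and a delay $d(x)$. It may be entered at any time $t\le\theta(x)$ and is left at time $t+d(x)$. The product $xy$ means $x$ followed by $y$:

$$w(xy)=w(x)+w(y),\quad \theta(xy)=\min\{\theta(x),\theta(y)-d(x)\},\quad d(xy)=d(x)+d(y).\tag{1}$$

This product is associative. The empty product is $(0,\infty,0)$.

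Let $v_1,\dots,v_h$ be a heavy path. For $i<h$, each layer $l$ and each root entry $(w,Q)$ of the corresponding side tree give the move

$$\big(w(v_i,l)+w,\ \ Q,\ \ d(v_i,l,v_{i+1})\big).$$

Let $X_i$ be the set of these moves, so $|X_i|\le mK$. For the sink, let $X_h=\{(0,\mathrm{RAT}(v_h),0)\}$. For an interval $I$ of positions, let $X_I$ be the set of products that take one move from each position, in order.

A product in $X_{[1,h]}$ is an assignment of the subtree of $v_1$. Its deadline equals its RAT, since a placeholder deadline $D$ is implied by the deadline of $v_h$.

Suppose that the lists of the light children are $\alpha$-covers, and take an assignment below $v_1$ with nonnegative RAT. Delays are nonnegative, so its restriction to each light child also has nonnegative RAT. It is therefore matched by a product in $X_{[1,h]}$ within a cost factor $\alpha(1+\eta)^\lambda$.

If the list of each path loses at most a further factor $(1+\eta)^{2\lambda+15}$, the loss over all rounds is at most

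$$(1+\eta)^{(3\lambda+15)(\lambda+1)}\le e^{\epsilon/4}\le1+\epsilon/3 .$$

This proves the following reduction.

**Lemma 1:** Suppose that on every heavy path, each $x\in X_{[1,h]}$ with $\theta(x)\ge0$ is matched by a list entry with RAT at least $\theta(x)$ and cost at most $(1+\eta)^{2\lambda+15}w(x)$. Then the list of the root is a $(1+\epsilon/3)$-cover.

## 4. THE PARALLEL DYNAMIC PROGRAMMING

### 4.1 Motivation

Trimming after each of the $h$ positions compounds the error $h$ times. Halving the path recursively would compound it only $O(\log h)$ times. The difficulty is that a product over an inner interval has two timing values, its deadline and its delay, and neither may be rounded. One cost class can contain many incomparable products.

The remedy is to group products by the move that determines their deadline. Once that move is fixed, the parts before and after it can be optimized separately, each by a single key.

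### 4.2 The Algorithm

#### 4.2.1 Anchors

Fix an interval $I=[b,e]$, a position $i\in I$ and a move $a\in X_i$, called the *anchor*.

- A *left part* is a product $p\in X_{[b,i-1]}$. Its key is $\theta(pa)$, and larger is better.
- A *right part* is a product $s\in X_{[i+1,e]}$ with $\theta(s)\ge\theta(a)+d(a)$. Its key is $d(s)$, and smaller is better.

Consider any $x=x_b\cdots x_e\in X_I$. By (1),

$$\theta(x)=\min_{b\le i\le e}\Big\{\theta(x_i)-\sum_{b\le k<i}d(x_k)\Big\}.$$

Choose a position that attains the minimum and write $x=pas$, where $a$ is the move at that position. Then

$$\theta(x)=\theta(pa)=\theta(a)-d(p).$$

Since also $\theta(x)\le\theta(s)-d(p)-d(a)$, the product $s$ is a right part.

Now let $p'$ and $s'$ be left and right parts whose keys are at least as good as those of $p$ and $s$. We have

$$\theta(a)-d(p')\ge\theta(p'a)\ge\theta(pa)=\theta(a)-d(p).$$

Thus $d(p')\le d(p)$, and hence $d(p'as')\le d(x)$. Because $s'$ is a right part,

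$$\theta(s')-d(p')-d(a)\ge\theta(a)-d(p')\ge\theta(p'a).$$

Hence $\theta(p'as')=\theta(p'a)\ge\theta(x)$. This gives the exchange property on which the algorithm rests.

**Lemma 2:** Every $x\in X_I$ can be written as $pas$, with a left part $p$ and a right part $s$, so that replacing either part by one with an equal or better key neither decreases the deadline nor increases the delay.

#### 4.2.2 Profiles

Place a balanced binary tree of intervals over $[1,h]$. For each interval $I$ of this tree and each anchor $a$ in it, the algorithm stores a set $L(I,a)$ of left parts and a set $R(I,a)$ of right parts. Each set has at most $K$ members. The *profile* of $I$ is

$$\Pi(I)=\{pas:\ a\text{ an anchor in }I,\ p\in L(I,a),\ s\in R(I,a)\}.$$

For an interval of height $j$, put $\alpha_j=(1+\eta)^{2j}$. The invariant is:

> **(A)** For every left part, and likewise for every right part, a stored part has an equal or better key and at most $\alpha_j$ times the cost.

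By Lemma 2, (A) implies:

> **(B)** For every $x\in X_I$, some $x'\in\Pi(I)$ has $\theta(x')\ge\theta(x)$, $d(x')\le d(x)$ and $w(x')\le\alpha_jw(x)$.

A profile answers two kinds of queries for a given time $\tau$ and cost class.

- A *forward query* returns a member of least delay among those with deadline at least $\tau$, if there is one.
- A *backward query* returns a member $x$ that maximizes $\min\{\theta(x),\tau-d(x)\}$.

To prepare for them, sort each class by deadline and use suffix minima to remove duplicates and members dominated in deadline and delay. Both values increase along the remaining sequence. A forward query is a binary search on $\theta$. A backward query is a binary search for the place where $\theta+d$ crosses $\tau$, followed by a comparison of the neighboring members.

#### 4.2.3 Merging Two Intervals

For a single position, both stored sets contain just the empty product, and (A) holds with $\alpha_0=1$. Let $I$ have height $j\ge1$, with first half $I_1$ and second half $I_2$. All anchors are treated independently.

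**Anchor in $I_1$.** Keep $L(I,a)=L(I_1,a)$. For each $s\in R(I_1,a)$ and each class, make a forward query to $\Pi(I_2)$ with

$$\tau=\theta(a)+d(a)+d(s).$$

If it returns $y$, then $sy$ is a right part in $I$. Trim these products by delay to obtain $R(I,a)$.

To verify (A), write any right part in $I$ as $sy$ with $y\in X_{I_2}$. Then $s$ is a right part in $I_1$, and $\theta(y)\ge\theta(a)+d(a)+d(s)$. Take $s'$ from (A) for $I_1$ and $y'$ from (B) for $I_2$. Since $d(s')\le d(s)$,

$$\theta(y')\ge\theta(y)\ge\theta(a)+d(a)+d(s').$$

So $y'$ is eligible in the query made for $s'$ and the class of $y'$. The answer $y''$ satisfies

$$d(s'y'')\le d(sy),\qquad w(s'y'')\le(1+\eta)\alpha_{j-1}w(sy).$$

Trimming loses one more factor $1+\eta$, which gives $\alpha_j$.

**Anchor in $I_2$.** Keep $R(I,a)=R(I_2,a)$. For each $p\in L(I_2,a)$ and each class, make a backward query to $\Pi(I_1)$ with $\tau=\theta(pa)$. If it returns $x$, form $xp$. Trim these products by their keys to obtain $L(I,a)$.

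To verify (A), write any left part in $I$ as $xp$ with $x\in X_{I_1}$. Take $p'$ from (A) for $I_2$ and $x'$ from (B) for $I_1$. Then

$$\min\{\theta(x'),\theta(p'a)-d(x')\}\ge\min\{\theta(x),\theta(pa)-d(x)\}=\theta(xpa).$$

The query for $p'$ and the class of $x'$ therefore yields a left part with key at least $\theta(xpa)$ and cost at most $(1+\eta)\alpha_{j-1}w(xp)$. Trimming again gives $\alpha_j$.

#### 4.2.4 Time Complexity

An anchor makes at most $K^2$ queries per level and contributes at most $K^2$ members to a profile. There are at most $mKh$ anchors and $\lambda+1$ levels. The queries of a level are independent, and the remaining steps are sorting and prefix computations.

Finally, trim $\Pi([1,h])$ by deadline to obtain the list of $v_1$. The total cost factor is at most $(1+\eta)^{2\lambda+1}$, so the hypothesis of Lemma 1 holds.

**Lemma 3:** For a heavy path of length $h$, the profiles of all tree intervals and a list satisfying the hypothesis of Lemma 1 can be computed with $\tilde O(mhK^3)$ work in polylogarithmic parallel time. The hidden logarithms are those of $mnK$. Time values are only added, subtracted and compared.

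## 5. MAGNITUDE INDEPENDENT FPTAS

### 5.1 Bounding the Costs

The number $K$ depends on $\log C$. This dependence is removed by a bottleneck estimate, as in [13].

Call a pair $(v,l)$ an *option*. Feasibility with any given set of allowed options can be decided by running Sections 3 and 4 with all costs set to zero. There is then a single class, and the work is $\tilde O(mn)$. If the instance is infeasible with all options, report this.

Otherwise, sort the option costs. By binary search, find the least of them, $W_0$, such that the options of cost at most $W_0$ admit a feasible assignment. Then

$$W_0\le W^*\le nW_0.$$

If $W_0=0$, the assignment found is optimal. If not, discard the options that cost more than $nW_0$. Put $\Delta=\epsilon W_0/(3n)$ and replace each remaining cost $w$ by $\lceil w/\Delta\rceil$. These integers are $O(n^2/\epsilon)$, so each can be found by binary search. Now $C=O(n^3/\epsilon)$ and $K=\tilde O(1/\epsilon)$.

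### 5.2 Computing the Approximation

Run Sections 3 and 4 on the scaled costs, and select the cheapest root entry with nonnegative RAT. It is an actual assignment and meets timing exactly. An optimal assignment has scaled cost at most $W^*/\Delta+n$. By Lemma 1, the selected one has original cost at most

$$(1+\epsilon/3)(W^*+n\Delta)\le(1+\epsilon/3)^2W^*\le(1+\epsilon)W^*.$$

The side trees have $O(mn)$ nodes in total, each needing $\tilde O(K^2)$ work. The heavy paths have total length at most $n$, so their profiles need $\tilde O(mnK^3)$ work. There are $\lambda+1$ rounds, each of polylogarithmic parallel time.

Every stored solution points to at most three parts, and pointer chains have length $O(\lambda^2)$. The layers are recovered by following these pointers in parallel. This completes the proof of the main result.

**Theorem 1:** For nonnegative costs and delays and any $0<\epsilon\le1$, a deterministic algorithm either reports infeasibility correctly or returns a layer assignment that meets all timing constraints and costs at most $(1+\epsilon)W^*$. It uses $\tilde O(mn/\epsilon^3)$ work and $\log^{O(1)}(mn/\epsilon)$ parallel time. Both bounds are independent of the depth of the tree and of the magnitudes of the input numbers.

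## 6. INCREMENTAL FPTAS

### 6.1 Motivation

In this section the topology is fixed and all data are integers. Delays and absolute values of RATs are at most $D$, and every assignment costs at most $C$. These bounds hold before and after each change. Costs are not scaled, and $\tilde O$ also hides powers of $\log(CD+2)$.

A *change* replaces the RATs of some sinks and the cost and delay tables of some stages. Its *size* $f\ge1$ is the number of changed sinks plus the total number of terminals of the changed stages. For example, resizing a buffer changes the stage it drives and the stage it loads.

A change leaves most profiles valid. An affected heavy path splits into a sequence of $q$ pieces whose profiles are known. Trimming after each piece would need $\tilde O(q/\epsilon)$ classes and time quadratic in $q$. The following sweep takes time linear in $q$. As in [7], a fractional cost advances a coarse counter with a matching probability. The algorithm computes with the resulting averages and is deterministic.

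### 6.2 Details

Let $\Pi_1,\dots,\Pi_q$ be profiles of consecutive pieces that cover a heavy path. Let $\bar w(x)$ be the largest integer in the class of $w(x)$. Put

$$r=1+\eta,\qquad\Lambda=\lceil\ln(4D+4)\rceil,\qquad N=\lceil7\Lambda/\eta^2\rceil .$$

The sweep is run once for each power of two $W$ between $1$ and $4C+1$. Let $\mu$ be the largest power of two with $\mu\le\eta^2W/\Lambda$.

**The table.** Set $V_i(j)=-1$ for all $j<0$, and $V_{q+1}(j)=D$ for $0\le j\le N$. For $i=q,\dots,1$ and $0\le j\le N$, do the following for each class. Write its upper end as $\bar w=(c+\phi)\mu$, with $c$ an integer and $0\le\phi<1$. Make a backward query to $\Pi_i$ in that class with

$$\tau=(1-\phi)V_{i+1}(j-c)+\phi V_{i+1}(j-c-1).\tag{2}$$

Let $V_i(j)$ be the maximum of $-1$ and the values $\min\{\theta(x),\tau-d(x)\}$ of the answers, rounded down to a multiple of $1/(4q)$. Record the maximizing move.

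**Every product is detected.** Fix moves $x_i\in\Pi_i$. Put

$$g_i=\sum_{k\ge i}\bar w(x_k)/\mu,\qquad\theta_i=\theta(x_i\cdots x_q),$$

with $g_{q+1}=0$ and $\theta_{q+1}=D$. Then $\theta_i=\min\{\theta(x_i),\theta_{i+1}-d(x_i)\}$. This holds for $i=q$ as well, because $x_q$ ends at a sink. We claim that for all $j\le N$,

$$V_i(j)\ge\theta_i-(D+1)e^{\eta g_i}r^{-j}-\frac{q+1-i}{4q}.\tag{3}$$

For $j<0$, this follows from $\theta_i\le D$. It is also immediate for $i=q+1$. In the remaining case, use the class of $x_i$ in (2) and apply (3) for $i+1$. The exponential error term is multiplied by

$$(1-\phi)r^c+\phi r^{c+1}=r^c(1+\phi\eta)\le e^{\eta(c+\phi)},$$

and $g_i=g_{i+1}+c+\phi$. The query answer is at least as good as $x_i$, and rounding loses at most $1/(4q)$. This proves (3).

Let $A=\mu g_1$, and consider the run in which $W$ is the least power of two with $W\ge\max\{A,1\}$. Put

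$$j^*=\lceil(\eta g_1+\Lambda)/\ln r\rceil .\tag{4}$$

Since $g_1\le2\Lambda/\eta^2$ and $\ln r\ge\eta/2$, we have $j^*\le N$. By (3), $V_1(j^*)\ge\theta_1-1/2$.

**Every table entry yields a product.** For each $j$ with $V_1(j)\ge-1/2$, start at piece $1$ with the integer time $t=\lfloor V_1(j)+1/2\rfloor\ge0$. Define the score of a state $(i,j,t)$ as

$$\sigma=(V_i(j)-t+1)\,r^{-j}.$$

The initial score is at least $r^{-j}/2$.

Suppose that $i\le q$ and $\sigma>0$. Then $V_i(j)>t-1\ge-1$, so a move $x$ was recorded, and $\theta(x)>t-1$. By integrality, $t\le\theta(x)$. Take this move and put $t'=t+d(x)$. Continue from whichever of

$$(i+1,\ j-c,\ t'),\qquad(i+1,\ j-c-1,\ t')$$

has the larger score, and call that score $\sigma'$. From $V_i(j)\le\tau-d(x)$ and (2),

$$\sigma r^j\le\sigma'r^{j-c}(1-\phi\eta/r).$$

Since $\ln r\ge\eta/r$, it follows that

$$\sigma'\ge\sigma\,e^{(\eta/r)(c+\phi)}>0.$$

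After the last piece, a positive score forces the counter to be nonnegative, so the score is at most $D+1$. The product obtained respects every deadline when entered at the initial time $t$. Multiplying the score inequalities shows that its cost is at most

$$\frac{\mu r}{\eta}\,(j\ln r+\Lambda),\tag{5}$$

where $j$ is the initial counter.

**The resulting list.** Suppose that $\theta_1\ge0$, and take the product obtained from $j^*$. Its deadline is at least $\theta_1$, because $\theta_1$ is an integer. By (4) and (5), its cost is at most

$$rA+\frac{\mu r}{\eta}(2\Lambda+\eta)\le rA+6\eta W.$$

If $A\ge1$, then $W<2A$ and this is at most $(1+13\eta)A$. If $A=0$, then $W=1$, so the cost is below $1$ and hence zero. Also $A\le(1+\eta)w(x_1\cdots x_q)$.

Collect the products from all runs and all initial counters, and trim them by deadline. The total cost factor is at most $(1+\eta)^2(1+13\eta)\le(1+\eta)^{15}$.

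Each run makes $O(qNK)$ queries, and its tracebacks take $O(qN)$ steps. Two scores can be compared after cancelling their common power of $r$, so all numbers have polylogarithmic length. Combining this with property (B) for each piece gives the next lemma.

**Lemma 4:** Given the profiles of $q$ consecutive pieces covering a heavy path, a list satisfying the hypothesis of Lemma 1 can be computed in $\tilde O(q/\epsilon^3)$ time.

### 6.3 Processing a Change

**Trial changes.** Run Sections 3 and 4 once and retain all side trees and profiles. Given a change, call a heavy path *affected* if it contains a changed node or an ancestor of one. Call a position *affected* if its node is changed or has a light child on an affected path. A changed node affects at most $\lambda+1$ positions, so $O(f\lambda)$ positions are affected in total.

Process the affected paths bottom-up. In each side tree, recompute only the nodes above altered leaves. A leaf is altered if its stage is changed or its child's path is affected. This involves $O(mf\lambda^2)$ nodes and takes $\tilde O(mf/\epsilon^2)$ time.

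At an affected position, the new set $X_i$ is its own profile and has at most $mK$ moves. Each run of unaffected positions is a union of $O(\lambda)$ tree intervals, whose stored profiles remain valid. Apply Lemma 4 to these pieces. Over all affected paths there are $O(f\lambda^2)$ pieces, so the sweeps take $\tilde O(f/\epsilon^3)$ time.

By Lemma 1, the new root list is a $(1+\epsilon/3)$-cover. New objects are stored separately, so the original structure remains available for the next trial.

**Permanent changes.** Store profiles only for tree intervals with at most $\sqrt n$ positions. A path of length $h$ is covered by $O(1+h/\sqrt n)$ maximal such intervals, and its list is computed from them by Lemma 4.

After a change, update the side trees as above. Rebuild each maximal interval that contains an affected position. By Lemma 3, this takes $\tilde O(m\sqrt n/\epsilon^3)$ time per affected position. Then repeat the sweep on each affected path.

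Every stored object is computed from the current data, so errors do not accumulate over time. In both settings, the selected root entry can be expanded into an assignment by following pointers.

**Theorem 2:** Let the topology be fixed and the data be integers bounded as in Section 6.1. After $\tilde O(mn/\epsilon^3)$ preprocessing, a deterministic structure supports either of the following.

1. Any trial change of size $f$ to the preprocessed instance is evaluated in $\tilde O(mf/\epsilon^3)$ time.
2. In any sequence of permanent changes, a change of size $f$ is processed in $\tilde O(mf\sqrt n/\epsilon^3)$ worst-case time.

Each operation either reports infeasibility correctly or returns the cost of an assignment that meets timing exactly and is within a factor $1+\epsilon$ of the new optimum. That assignment can be written out in $\tilde O(n)$ further time. Here $\tilde O$ also hides powers of $\log(CD+2)$.

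## 7. CONCLUSION

A chain of buffers can be summarized in nearly linear space without rounding any time value. This gives an FPTAS for layer assignment with $\tilde O(mn/\epsilon^3)$ work and polylogarithmic parallel time, where the earlier bound was $O(mn^2/\epsilon)$ sequential time. For integer data and a fixed topology, the same summaries allow re-optimization in sublinear time after a small change.

The results are theoretical. The algorithms have not been implemented, and their logarithmic factors have not been optimized. It remains open whether the parallel work can be made linear in $1/\epsilon$, and whether permanent changes of constant size can be processed in polylogarithmic time for fixed $m$ and $\epsilon$.
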